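# Weak continuity of predictive distribution and the Ewens sampling formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among exchangeable homogeneous Markov survival processes with ties, only the harmonic process is known to give predictions that vary continuously when ties are broken. This paper solves the problem with neither exchangeability nor the Markov property. If the untied part of a joint distribution has a positive, piecewise continuous density, weak continuity determines the whole tied part from the pairwise tie rates, through the Ewens sampling formula. It follows that in the exchangeable case the solutions are reweighted Pólya urns, and that no proportional hazards model of this regularity with ties has continuous predictions, whatever the prior on the baseline. When the relative error from rounding is small uniformly in the sample size, no joint density need be assumed. The number of distinct values in each window then grows logarithmically and, on a bounded interval, the posterior is consistent at every distribution of full support. Uniformity for joint predictions characterizes the Dirichlet process tilted by a uniformly continuous functional.

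## 1 Introduction

### 1.1 Background

This paper studies the joint distributions of survival times whose predictions are insensitive to the breaking of ties. Many nonparametric Bayesian models give ties positive probability, whereas recorded ties usually come from rounding. A prediction that distinguishes two simultaneous failures from two failures a second apart is then responding to an artifact. Dempsey and McCullagh (2014a) raised this question for exchangeable processes whose risk set is a homogeneous Markov chain, and found a single family of solutions with ties, the harmonic process. They also noted a connection between that process and the sampling formula of Ewens (1972) (Dempsey and McCullagh, 2014b). Dempsey (2018) adopts continuity as a requirement for multi-state models.

The main result, Theorem 2.1, shows that the Ewens formula is a consequence of continuity itself. It applies to any finite or countable family of times whose untied part has a positive, piecewise continuous density. A block of $d$ tied failures must carry the weight $(d-1)!\,\kappa^{d-1}$, where $\kappa$ is a non-random function of time. Section 3 identifies the exchangeable solutions, and shows that monotonicity of predictions forces the same formula. Section 4 treats covariates, and proves that proportional hazards (Cox, 1972) are incompatible with continuity in the presence of ties. Section 5 considers rounding in large samples, where the conclusions concern the prior itself.

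The classical predictive characterizations of the Dirichlet process (Ferguson, 1973) prescribe the form of the prediction exactly. Doksum (1974) and Zabell (1982) require it to depend only on cell counts, and Lo (1991) requires it to be linear in the empirical distribution. Theorem 5.4 is a version of the cell-count characterization that allows an error. Hjort (2000) observed, within a stick-breaking family, that only the Dirichlet process has predictive weights unaffected by ties. Camerlenghi, Dolera, Favaro and Mainini (2022) obtain contraction rates from a Lipschitz condition on the posterior, and apply them to the Dirichlet and normalized extended gamma processes. The concern here is the converse question of which processes can be continuous.

### 1.2 Tied configurations

Consider a finite or countable set of individuals, with survival times $T_a$ in an interval $J\subset[0,\infty)$. There is no censoring. For a finite set $A$, let $\mu_A$ be the distribution of $T_A$, and write $A+j$ for $A\cup\{j\}$.

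A point $x\in J^A$ partitions $A$ into blocks $B$ of equal values $t_B$. The points with a given partition form a *stratum*, on which densities are taken with respect to $\prod_B dt_B$. A point is *untied* if its blocks are singletons. A linear order $\sigma$ on $A$ is *compatible* with $x$ if $a<_\sigma b$ implies $x_a\le x_b$. The points with which $\sigma$ is compatible form the closed chamber $C_\sigma$.

**Definition 1.1 (Regular).** The process is *regular* if, for every $A$ and $\sigma$, the restriction of $\mu_A$ to the untied points of $C_\sigma$ has a density that extends to a positive continuous function $f_A^\sigma$ on $C_\sigma$.

Nothing is assumed about the tied part of $\mu_A$, and the density may jump between chambers. The processes of Dempsey and McCullagh (2014a) are regular, except for the one in which all individuals fail together. For every $x$, let $f_A(x)$ be the average of $f^\sigma_A(x)$ over the compatible orders. This is the untied density under random tie-breaking.

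**Definition 1.2 (Weak continuity).** The process is *weakly continuous* if, for each $A$ and $j\notin A$, the conditional distribution of $T_j$ given $T_A=x$ has a version $K_{j|A}(x,\cdot)$ such that $\int\phi(y)K_{j|A}(x,dy)$ is continuous on $J^A$ for every continuous $\phi$ with compact support in $J$.

The version may have mass less than one on a null set of $x$, which allows for escape to infinity. For versions of mass one the condition is ordinary weak continuity.

## 2 Weakly continuous survival processes

### 2.1 The Ewens formula

**Theorem 2.1 (Continuity of predictions).** *A regular process is weakly continuous if and only if there are continuous functions $\kappa_{ab}=\kappa_{ba}\ge0$ and $\eta_{ab}=2-\eta_{ba}\in(0,2)$ on $J$ with the following properties.*

*(i) If $\sigma'$ is obtained from $\sigma$ by interchanging adjacent elements $a<_\sigma b$, then $f_A^\sigma(x)/f_A^{\sigma'}(x)=\eta_{ab}(t)/\eta_{ba}(t)$ at each $x\in C_\sigma$ with $x_a=x_b=t$.*

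*(ii) If $\kappa_{ab}(t)>0$, then $\kappa_{ac}(t)=\kappa_{bc}(t)$ and $\eta_{ac}(t)=1$ for every third individual $c$.*

*(iii) On each stratum, $\mu_A$ has density*
$$
f_A(x)\prod_{B}(\#B-1)!\;\kappa_B(t_B)^{\#B-1},\tag{2.1}
$$
*where $\kappa_B$ is the minimum of $\kappa_{ab}$ over pairs in $B$, and singletons contribute the factor one.*

By (ii), the individuals divide at each time into *classes*, with $\kappa_{ab}$ zero between classes and equal to a common positive value within each class. An individual whose class has three or more members causes no jump in the density. The product in (2.1) is then the Ewens weight with parameter $1/\kappa$.

### 2.2 Sequential description

Formula (2.1) corresponds to the prediction rule
$$
L_{j|A}(x,dy)=\frac{f_{A+j}(x,y)}{f_A(x)}\Big\{dy+\sum_{a\in A}\kappa_{aj}(x_a)\,\delta_{x_a}(dy)\Big\}.\tag{2.2}
$$
To separate the jumps from the rest, suppose that (i) holds, and put
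$$
\tilde f_A(x)=f^\sigma_A(x)\Big/\prod_{a<_\sigma b}\eta_{ab}(x_a),\qquad x\in C_\sigma .
$$
Any two orders compatible with $x$ are linked by interchanges of adjacent tied elements. So $\tilde f_A$ is well defined, positive and continuous on $J^A$. Since $\eta_{aj}+\eta_{ja}=2$, at untied $x$ we have
$$
L_{j|A}(x,dy)=\frac{\tilde f_{A+j}(x,y)}{\tilde f_A(x)}\,w(x,y)\Big\{dy+\sum_{a}\kappa_{aj}(x_a)\,\delta_{x_a}(dy)\Big\},\tag{2.3}
$$
where
$$
w(x,y)=\prod_{c:\,x_c<y}\eta_{cj}(x_c)\prod_{c:\,x_c>y}\eta_{jc}(y).
$$

**Lemma 2.2.** *Under (i) and (ii), $L_{j|A}$ is continuous in the sense of Definition 1.2. Moreover, (iii) holds if and only if every $L_{j|A}$ is a version of the predictive distribution.*

*Proof.* We first check that (2.3) also holds at tied $x$. For the density component this is immediate, because the factors involving $j$ do not depend on how the ties in $x$ are broken. Consider an atom at $t=x_a$ with $\kappa_{aj}(t)>0$. By (ii), every factor between $a$ or $j$ and another individual tied at $t$ equals one. Exchanging the positions of $a$ and $j$ therefore replaces $\eta_{aj}$ by $\eta_{ja}$ and changes nothing else. These two values average to one, which gives (2.3).

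Now let $x\to x^0$. The function $w$ is locally bounded, and is continuous at $(x^0,y)$ unless $y$ is a component of $x^0$. So the density component converges, by dominated convergence. The weight $\kappa_{aj}(x_a)w(x,x_a)$ tends to zero if $\kappa_{aj}(x^0_a)=0$. Otherwise its factors with $x^0_c=x^0_a$ tend to one by (ii), and its other factors are continuous.

Finally, multiply the kernels (2.2) along an enumeration of $A$. The ratios telescope to $f_A(x)$. An individual $j$ who joins a block $B'$ at time $t$ contributes $\sum_{a\in B'}\kappa_{aj}(t)$. The product of these contributions is $(\#B-1)!\,\kappa_B^{\#B-1}$ if the final block $B$ lies in one class, and is zero otherwise. Thus the product of the kernels is (2.1). ∎

### 2.3 Pairs and triples

*Proof of Theorem 2.1.* Sufficiency is Lemma 2.2. Suppose that the process is weakly continuous.

*Step 1: a single tie.* Fix $a,b\in A$ and put $E=A\setminus\{a,b\}$. Composing one-step kernels gives a version $K((s,t),dz)$ of the distribution of $T_E$ given $T_a=s$, $T_b=t$. It is continuous for test functions in $C_c(J^E)$, because such functions are uniformly continuous and the kernels have mass at most one.

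Fix $t$, and let $O_t$ be the open set of untied $z\in J^E$ with no component equal to $t$. Let $\phi\in C_c(O_t)$. For almost every $(s,s')$ near $(t,t)$,
$$
\int\phi(z)\,K((s,s'),dz)=\int\phi(z)\,\frac{f_A(s,s',z)}{f_{ab}(s,s')}\,dz .
$$
Let $(s,s')\to(t,t)$ through such points, first with $s<s'$ and then with $s>s'$. The two limits agree. Hence, for $z\in O_t$, the ratio $f^\sigma_A(t,t,z)/f^\sigma_{ab}(t,t)$ is the same for both compatible orders. This gives (i), with $\eta_{ab}(t)=f^{a<b}_{ab}(t,t)/f_{ab}(t,t)$, on a dense subset of each face, and so on the whole face. It also gives
$$
K((t,t),dz)=\frac{f_A(t,t,z)}{f_{ab}(t,t)}\,dz\qquad\text{on }O_t .
$$

The measure $\operatorname{pr}(T_a=T_b\in dt)$ is dominated by $\mu_a$, so it has a density. Write this density as $\kappa_{ab}(t)f_{ab}(t,t)$. The stratum whose only tie is $\{a,b\}$ then has density $\kappa_{ab}(t)f_A(t,t,z)$. Consequently
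$$
K_{j|A}(x,\cdot)=L_{j|A}(x,\cdot)\qquad\text{for almost every untied }x.\tag{2.4}
$$
Take $A=\{a\}$, integrate a test function that is positive near a given point, and solve for $\kappa_{aj}$. This shows that $\kappa_{aj}$ has a continuous version. With that version, (2.4) holds at every untied $x$.

*Step 2: a triple tie.* Fix distinct $a,b,c$ and a time $t$. Write $\eta_{ab}=1+e_{ab}$, so that $e_{ab}=-e_{ba}$, and omit the argument $t$. Let $x_a,x_b\to t$ with $x_a<x_b$. By (2.3), the atom of $K_{c|ab}((t,t),\cdot)$ at $t$ is
$$
\frac{\tilde f_{abc}(t,t,t)}{f_{ab}(t,t)}\,\big\{\kappa_{ac}+\kappa_{bc}+(\kappa_{ac}e_{cb}-\kappa_{bc}e_{ca})\big\}.
$$
Passing to the limit with $x_a>x_b$ reverses the sign of the term in parentheses. Therefore
$$
\kappa_{ac}e_{cb}=\kappa_{bc}e_{ca},\tag{2.5}
$$
and the event $T_a=T_b=T_c\in dt$ has density $\tilde f_{abc}(t,t,t)\,\kappa_{ab}(\kappa_{ac}+\kappa_{bc})$.

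This density is continuous, and it cannot depend on which of the three individuals is predicted last. It follows that
$$
\kappa_{ab}\kappa_{ac}=\kappa_{ab}\kappa_{bc}=\kappa_{ac}\kappa_{bc}.
$$
Suppose that $\kappa_{ab}>0$. Then $\kappa_{ac}=\kappa_{bc}$. If the common value is zero, the permuted form $\kappa_{ab}e_{ac}=\kappa_{ac}e_{ab}$ of (2.5) gives $e_{ac}=0$. Otherwise the three rates are equal, and the three forms of (2.5) read $e_{ab}=e_{ac}$, $e_{ba}=e_{bc}$ and $e_{ca}=e_{cb}$. Then
$$
e_{ac}=e_{ab}=-e_{bc}=e_{cb}=-e_{ac},
$$
so again $e_{ac}=0$. This proves (ii).

*Step 3: arbitrary ties.* By Lemma 2.2, both sides of (2.4) are continuous on $J^A$. They agree on a dense set, hence everywhere, and the same lemma gives (iii). ∎

**Example 1 (Regularity is needed).** Define an exchangeable triple on $[0,1]$, up to normalization, as follows. The untied density is $1+(x_{(2)}-x_{(1)})/(x_{(3)}-x_{(1)})$. A tied pair has density $1$ if it precedes the third value and $2$ if it follows it. A triple tie has density $3$.

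Given two values $x<y$, the unnormalized prediction has atoms $\delta_x+2\delta_y$. As $x,y\to t$ it converges to $(1+\mathbf 1_{z<t})\,dz+3\delta_t$, which is the unnormalized prediction given a tie at $t$. The prediction from one value is also continuous. But the two merging atoms stay in the ratio $1:2$, whereas (2.2) would make them equal. Thus Definition 1.1 cannot be weakened to densities bounded above and below.

## 3 Exchangeable processes

### 3.1 Urn representation

Let $T_1,T_2,\ldots$ be infinitely exchangeable with directing random measure $P$. Write $T[n]=(T_1,\ldots,T_n)$, and let $K_n$ be the distribution of $T_{n+1}$ given $T[n]$. If the process is regular, symmetry makes the untied density $f_n$ continuous on $J^n$. Theorem 2.1 then takes the following form.

**Corollary 3.1.** *A regular exchangeable process is weakly continuous if and only if, for some continuous $\kappa\ge0$ and all $n$,*
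$$
K_n(x,dy)=\frac{f_{n+1}(x,y)}{f_n(x)}\Big\{dy+\kappa(y)\sum_{i=1}^n\delta_{x_i}(dy)\Big\}.\tag{3.1}
$$

If $\kappa>0$, put $\alpha(dt)=dt/\kappa(t)$ and $h_n(x)=f_n(x)\prod\kappa(x_i)$. Then
$$
K_n(x,dy)=\frac{h_{n+1}(x,y)}{h_n(x)}\Big(\alpha+\sum_{i=1}^n\delta_{x_i}\Big)(dy).\tag{3.2}
$$
This is the urn of Blackwell and MacQueen (1973) with a possibly infinite base measure, reweighted by continuous functions. Conversely, any positive continuous symmetric functions $h_n$, with $h_0=1$, for which (3.2) has total mass one define a weakly continuous process.

When $\theta=\alpha(J)$ is finite, the Dirichlet process $\mathrm{DP}(\alpha)$ corresponds to $h_n=1/\theta^{\uparrow n}$, where $\theta^{\uparrow n}$ is the ascending factorial. Its posterior is the distribution of
$$
P_x=W_0P+\sum_{i=1}^n W_i\,\delta_{x_i},\tag{3.3}
$$
where $P\sim\mathrm{DP}(\alpha)$ and $W\sim\mathrm{Dirichlet}(\theta,1,\ldots,1)$ are independent (Ferguson, 1973).

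**Example 2 (Harmonic process).** Let $R(s)=\#\{i:x_i>s\}$. The harmonic process with parameters $\nu,\rho$ has $\alpha(dt)=\nu\,dt$ and
$$
\frac{h_{n+1}(x,y)}{h_n(x)}=\frac{e^{-H(y)}}{\rho+n},\qquad H(y)=\int_0^y\frac{\nu\,ds}{\rho+R(s)}.\tag{3.4}
$$
Give $(\nu,\rho)$ a prior with compact support in $(0,\infty)^2$. The mixture is weakly continuous if and only if $\nu$ is degenerate. Sufficiency holds because (2.1) is linear in $f_A$ for fixed $\kappa$.

For necessity, put $m_k=E\{\nu^kh_3(t,t,t)\}$. At $(t,t,t)$, the strata with three, two and one blocks have limiting densities $m_3$, $m_2$ and $2m_1$. Formula (2.1) requires $m_2^2=m_1m_3$, which is the case of equality in the Cauchy–Schwarz inequality. So $\rho$ may be learned from the data, but $\nu$ may not.

### 3.2 The directing measure

**Proposition 3.2.** *For a regular, weakly continuous, exchangeable process, $P$ is almost surely purely atomic on $\{\kappa>0\}$ and diffuse on $\{\kappa=0\}$.*

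*Proof.* Write $p(s)=P(\{s\})$. By (2.1), the measure $E\{p(s)^kP(ds)\}$ has density
$$
m_k(s)=k!\,\kappa(s)^kf_{k+1}(s,\ldots,s).
$$
The case $k=1$ proves the second assertion.

Off the diagonal, $E\{p(s)^kP(ds)P(dt)\}$ has the continuous density $k!\,\kappa(s)^kf_{k+2}(s,\ldots,s,t)$. Where $\kappa(s)>0$, its value at $t=s$ is $m_{k+1}(s)/\{(k+1)\kappa(s)\}$. By linearity, $E\{(1-p(s))^rP(ds)P(dt)\}$ has a continuous density off the diagonal, whose limit on the diagonal is $1/\kappa(s)$ times the density of
$$
E\Big\{\int_0^{p(s)}(1-v)^r\,dv\;P(ds)\Big\}.
$$
This limit is at most $f_1(s)/\{(r+1)\kappa(s)\}$.

Let $P_c$ be the diffuse part of $P$. It is carried by $\{p=0\}$, and $P_c\otimes P_c$ does not charge the diagonal. So, for intervals $I$ shrinking to $s$,
$$
\limsup\frac{\{EP_c(I)\}^2}{|I|^2}\le\limsup\frac{E\{P_c(I)^2\}}{|I|^2}\le\frac{f_1(s)}{(r+1)\kappa(s)} .
$$
Since $r$ is arbitrary, the absolutely continuous measure $EP_c$ has density zero on $\{\kappa>0\}$. ∎

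### 3.3 Monotone predictions

It is natural to ask that lengthening one observed life should never worsen the prognosis for another individual. This leads to the same formula.

**Proposition 3.3.** *Suppose that a regular exchangeable process has versions $K_n(x,\cdot)$ that are stochastically increasing in each $x_i$ throughout $J^n$. Then (3.1) holds almost surely, for some $\kappa\ge0$ that is continuous outside a countable set.*

*Proof.* Compositions of increasing kernels are increasing. Weak convergence is determined by the countably many increasing functions $\prod\{z_i/(1+z_i)\}^{k_i}$. An increasing function of $x$ is continuous at any interior point where it is continuous in the direction $(1,\ldots,1)$. So each composite kernel has only countably many discontinuities on each line in that direction. It is therefore continuous at almost every point of every stratum.

Step 1 of the proof of Theorem 2.1 now applies for almost every $t$, and yields (2.4). The case $n=1$ gives a version of $\kappa$ that is continuous outside a countable set. Both sides of (3.1) are then continuous, and hence equal, at almost every point of every stratum. By induction on $n$, the distribution of $T[n]$ has the densities (2.1), so this equality holds almost surely. ∎

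The harmonic process is monotone, since its predictive survival function is $e^{-H(y)}\{\rho+R(y)\}/(\rho+n)$. The homogeneous gamma process does not satisfy (2.1), so it is not monotone.

## 4 Regression models

### 4.1 Markov processes with covariates

Suppose that the risk set of every finite sample is a Markov chain, in which the set $D$ fails and the set $R$ survives at rate $\lambda_t(R,D)$. The rates are continuous in $t$, are positive when $D$ is a singleton, and may depend on the identities of the individuals in any way. Consistency under sampling means that
$$
\lambda(R,D)=\lambda(R+b,D)+\lambda(R,D+b).\tag{4.1}
$$
The density of a trajectory is the product of its transition rates and a continuous exponential factor, so the process is regular. Constant rates give the distributions of Marshall and Olkin (1967).

**Theorem 4.1.** *If the process is weakly continuous, then $\lambda_t(R,a)$ depends on $R$ only through $R\cap C$, where $C$ is the class of $a$ at time $t$. If $\#C\ge3$, then*
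$$
\lambda_t(R,a)=\frac{\nu}{\rho+\#(R\cap C)},
$$
*where $\nu,\rho>0$ depend only on $t$ and $C$. A process with constant rates is weakly continuous if and only if it splits into independent groups, each of which is harmonic or has at most two members.*

*Proof.* Apply (2.1) to a tie of $a$ and $b$ that is followed by the failures of $R$. This gives
$$
\lambda(R,ab)=\tfrac12\kappa_{ab}\{\lambda(R+b,a)\lambda(R,b)+\lambda(R+a,b)\lambda(R,a)\}.
$$
If $\kappa_{ab}=0$, then (4.1) gives $\lambda(R+b,a)=\lambda(R,a)$, which is the first assertion.

In a class with at least three members, $\eta_{ab}=1$, so the two products in braces are equal. By (4.1), this says that
$$
\lambda(R,ab)\{\lambda(R,a)-\lambda(R,b)\}=0 .
$$
Since $\lambda(R,ab)>0$, we get $\lambda(R,a)=\lambda(R,b)$. The first display now becomes $1/\lambda(R+b,a)=1/\lambda(R,a)+\kappa$, which gives the stated form with $\nu=1/\kappa$.

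With constant rates the classes do not vary with time. Singleton rates determine all other rates through (4.1), so the process is the independent superposition of its classes. Conversely, harmonic processes and Markov pairs satisfy Theorem 2.1, and independent superposition preserves weak continuity. ∎

Thus exchangeability within groups of three or more is a conclusion rather than a hypothesis. For an exchangeable process with constant rates, the result is the theorem of Dempsey and McCullagh (2014a). With time-varying rates, the displayed formula is that of the beta process of Hjort (1990).

### 4.2 Proportional hazards

**Theorem 4.2.** *Let $S$ be a random survival function with any distribution, and let $\gamma>0$, $\gamma\ne1$. Given $S$, let two infinite groups have independent survival times, with survival functions $S$ and $S^\gamma$. If the process is regular and ties have positive probability, then it is not weakly continuous.*

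*Proof.* Suppose that it is. The two survival functions jump at the same times, so ties between the groups have positive probability. By (ii) and exchangeability within groups, there is an interval $I$ on which all $\kappa_{ab}$ equal one positive function $\kappa$ and all $\eta_{ab}$ equal one.

Let $p_1(s),p_2(s)$ be the jumps of the two distribution functions at $s$. Consider the measure
$$
M=E\sum_{s<t}\{p_1(s)p_2(t)-p_2(s)p_1(t)\}^2\,\delta_{(s,t)}\qquad\text{on }I\times I.
$$
Expand the square. Each of the three terms describes two tied pairs formed from the same four individuals, two from each group. By (2.1), the three densities have the same limit on the diagonal. Their coefficients are $1,-2,1$, so the density of $M$ tends to zero there.

On the other hand, $p_2(s)/p_1(s)$ is the slope of the chord of $\phi(u)=u^\gamma$ over $[S(s),S(s-)]$. For $t>s$, the corresponding chord lies to the left of $S(s)$. The derivative $\phi'$ is monotone, and $|\phi''(u)|\ge\gamma|\gamma-1|u^\gamma$ on $(0,1]$. Hence, with $p=p_1(s)$, the two slopes differ by at least
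$$
\frac1p\int_0^p|\phi'(S(s)+v)-\phi'(S(s))|\,dv\ \ge\ c\,p^{\gamma+1},
$$
where $c>0$ depends only on $\gamma$. For an integer $N\ge2\gamma+4$, it follows that
$$
M\ge c^2\,E\sum_{s<t}p_1(s)^Np_1(t)^2\,\delta_{(s,t)} .
$$
By (2.1), the density on the right has a positive limit on the diagonal. This is a contradiction. ∎

**Example 3 (Density-ratio regression).** Continuity does not exclude all regression models with shared atoms. Let $J$ be compact, and let $P\sim\mathrm{DP}(\alpha)$, where $\alpha$ has a positive continuous density. Give individual $a$ the distribution proportional to $v_a(t)P(dt)$, with $v_a$ positive and continuous. Relative to the Dirichlet urn, the joint density is
$$
\prod_a v_a(x_a)\;E\prod_a\Big(\int v_a\,dP_x\Big)^{-1}.
$$
This is continuous by (3.3), so Theorem 2.1 applies.

## 5 Numerical rounding in large samples

### 5.1 Stability

Weak continuity concerns one sample size at a time. In practice the precision of the record is fixed while the sample grows, so a uniform bound is of interest. Throughout this section, $J$ is closed, the process is infinitely exchangeable, $T_1$ has a positive continuous density, and $0<\operatorname{pr}(T_1=T_2)<1$. Regularity is not assumed.

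Write $\|x-x'\|=\max|x_i-x_i'|$. A Borel set $B$ *separates* $x$ from $x'$ if, for some $i$, it contains exactly one of $x_i$ and $x_i'$. For example, a union of rounding cells does not separate a sample from its rounded version.

**Definition 5.1 (Stable).** The process is *stable* if there are probability kernels $K_n$, versions of the predictive distributions, and a non-decreasing function $\omega$ with $\omega(0+)=0$, such that
$$
K_n(x,B)\le e^{\omega(\epsilon)}K_n(x',B)
$$
for all $n$, whenever $\|x-x'\|\le\epsilon$ and $B$ does not separate $x$ from $x'$. It is *strongly stable* if the same bound holds, for all $n$ and $m$, for
$$
\operatorname{pr}(T_{n+1}\in B_1,\ldots,T_{n+m}\in B_m\mid T[n]=x)
$$
whenever none of $B_1,\ldots,B_m$ separates $x$ from $x'$.

The harmonic process is stable with $\omega(\epsilon)=2\nu\epsilon/\rho$. Indeed, the integrand in (3.4) is increasing and bounded by $\nu/\rho$. So moving either the data or $y$ by $\epsilon$ changes $H(y)$ by at most $\nu\epsilon/\rho$.

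**Lemma 5.2.** *A stable process is regular and weakly continuous, with $\kappa>0$ everywhere.*

The proof is in Appendix A. By (3.2), a stable process therefore has
$$
K_n(x,dy)=\frac{g_n(x,y)}{n}\Big(\alpha+\sum_{i=1}^n\delta_{x_i}\Big)(dy),\qquad g_n(x,y)=\frac{n\,h_{n+1}(x,y)}{h_n(x)} .\tag{5.1}
$$
For each $x$, these kernels generate an exchangeable future. Its de Finetti measure is taken as the posterior.

### 5.2 Number of blocks and consistency

Let $D_n(I)$ be the number of distinct values of $T[n]$ in $I$, and let $\mathcal P_+$ be the set of distributions with support $J$.

**Theorem 5.3.** *Suppose that the process is stable.*

*(a) Almost surely, $P$ is purely atomic with support $J$, and $g_n(T[n],\cdot)\to1$ locally uniformly. For each bounded interval $I$, $D_n(I)/\log n\to\alpha(I)$ almost surely.*

*(b) Let $J$ be compact, and let $x^{(n)}\in J^n$ be any data whose empirical distributions converge weakly to some $Q\in\mathcal P_+$. Then $g_n(x^{(n)},\cdot)\to1$ uniformly, and the posterior converges weakly to the point mass at $Q$.*

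The proof is in Appendix B. The limit $\alpha(I)$ is non-random, so power-law growth and an unknown concentration parameter are both excluded. In (b), the full support of the prior is deduced from stability. By contrast, a Pitman–Yor prior with positive discount has full support but is inconsistent at continuous distributions other than its base measure (James, 2008).

### 5.3 Characterization of the prior

For compact $J$, let $d(Q,Q')$ be the supremum distance between the quantile functions. It is the least $\epsilon$ such that $Q$ can be carried to $Q'$ without moving any mass farther than $\epsilon$. For two empirical distributions of the same size, it is the distance between the sorted samples. If $Q\in\mathcal P_+$, its quantile function is continuous, so weak convergence to $Q$ is equivalent to convergence in $d$.

**Theorem 5.4.** *Let $J$ be compact. The process is strongly stable if and only if its prior is*
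$$
e^{V(P)}\,\mathrm{DP}(\alpha)(dP),
$$
*where $\alpha$ has a positive continuous density and $V$ is uniformly continuous on $(\mathcal P_+,d)$.*

*Proof.* Suppose that the prior has this form, and let $\omega_V$ be the modulus of continuity of $V$. Linear interpolation of quantile functions shows that $V$ is bounded. In the notation of (3.3), the joint predictive probability is
$$
E\Big\{e^{V(P_x)}\prod_kP_x(B_k)\Big\}\Big/E\,e^{V(P_x)} .
$$
Construct $P_x$ and $P_{x'}$ from the same $P$ and $W$. Then $d(P_x,P_{x'})\le\|x-x'\|$, and $P_x(B_k)=P_{x'}(B_k)$ for non-separating sets. So the process is strongly stable with $\omega=2\omega_V$.

Conversely, suppose that it is strongly stable, and let $\|x-x'\|<\epsilon$. Take for the $B_k$ small disjoint intervals that avoid both samples. By continuity,
$$
\frac{h_{n+m}(x,y)}{h_n(x)}\le e^{\omega(\epsilon)}\,\frac{h_{n+m}(x',y)}{h_n(x')}\qquad\text{for all }y\in J^m .
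$$
Let $y$ be the first $m$ terms of a sequence whose empirical distributions converge to a point of $\mathcal P_+$. Adjoin the components of $x$ one at a time. By (5.1) and Theorem 5.3(b), $h_{n+m}(x,y)\sim m^{-n}h_m(y)$ as $m\to\infty$, and likewise for $x'$. Hence
$$
|\log h_n(x)-\log h_n(x')|\le\omega(\epsilon)\qquad\text{for all }n.\tag{5.2}
$$

Put $V_n=\log(\theta^{\uparrow n}h_n)$, where $\theta=\alpha(J)$. Then $e^{V_n}$ is the density of $T[n]$ relative to the Dirichlet urn. It is continuous with mean one, so $V_n$ vanishes somewhere. Applying (5.2) a fixed number of times shows that the $V_n$ are uniformly bounded.

Under the urn, $e^{V_n(T[n])}$ is therefore a martingale bounded above and away from zero. Its limit is the density of the whole process. The limit is symmetric in the observations, so it is almost surely a function $e^{V(P)}$ of the directing measure. This gives the stated prior.

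For almost every $P$, we have $P\in\mathcal P_+$, and there is a sequence along which $V_n\to V(P)$ and the empirical distributions converge to $P$. Take two such measures with $d(P,P')<\epsilon$. Their sorted samples are eventually within $\epsilon$, so (5.2) gives $|V(P)-V(P')|\le\omega(\epsilon)$. A set of full Dirichlet measure is dense in $\mathcal P_+$, so $V$ extends to a uniformly continuous function there. ∎

If $\omega\equiv0$, then $V$ is constant and the prior is the Dirichlet process itself.

## 6 Conclusion

For regular processes, continuity of predictions fixes the tied part of the distribution once the untied density and the pairwise tie rates are given. The harmonic process is the homogeneous Markov instance of this rule. The rule excludes proportional hazards with ties, but permits density-ratio regression. Uniform insensitivity to rounding leads further, to the large-sample behaviour of the Dirichlet process and, in its strong form, to a bounded density with respect to that process. Example 1 shows that other weakly continuous distributions exist outside the regular class, and these are not classified here.

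## Appendix A. Proof of Lemma 5.2

*Weak continuity.* Let $O$ be open and let $x'\to x$. Put $F=\{x_i':x_i\notin O\}$. Eventually $O\setminus F$ does not separate $x$ from $x'$, so
$$
K_n(x',O)\ge e^{-\omega(\|x-x'\|)}\{K_n(x,O)-K_n(x,O\cap F)\}.
$$
The set $O\cap F$ lies in shrinking punctured neighbourhoods of finitely many points, so its measure tends to zero. Thus $\liminf K_n(x',O)\ge K_n(x,O)$, which is weak continuity.

*Regularity.* Suppose inductively that $f_n$ is positive and continuous. Fix $x$ and a Lebesgue null set $N$ containing no $x_i$. Almost every $x'$ near $x$ has $K_n(x',N)=0$, and has no component at an atom of $K_n(x,\cdot)$. Stability, applied to $N$ with the components of $x'$ removed, gives $K_n(x,N)=0$. So, away from the $x_i$, $K_n(x,\cdot)$ has a density $k(x,y)$, which may be taken jointly measurable. For $\|x-x'\|\le\epsilon$ it satisfies $k(x,y)\le e^{\omega(\epsilon)}k(x',y)$ for almost every $y$.

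The untied density of $T[n+1]$ is $\phi(x,y)=f_n(x)k(x,y)$. On a compact cube, it follows that
$$
\phi(z+v)\le e^{\beta(\|v\|)}\phi(z)\quad\text{for almost every }z,
$$
for each small $v$ with last component zero, where $\beta(0+)=0$. Since $\phi$ is symmetric, the same holds for every small $v$, with $2\beta$ in place of $\beta$. The averages of $\phi$ over small cubes satisfy this inequality everywhere. They are thus either zero or have equicontinuous logarithms, and they converge to $\phi$ locally in $L^1$. Hence $\phi$ either vanishes or has a positive continuous version.

If $\phi$ vanishes, then $k(x,\cdot)=0$ for almost every $x$, and so by stability for every $x$. Then $T_{n+1}$ almost surely repeats an earlier value, so that
$$
E\int\{1-P(\{y\})\}^nP(dy)=0 .
$$
This makes $P$ a point mass, contrary to $\operatorname{pr}(T_1=T_2)<1$. The induction is complete.

*Positivity.* Corollary 3.1 now applies. Stability for $B=\{x,x'\}$ gives $K_1(x,\{x\})\le e^{\omega(|x-x'|)}K_1(x',\{x'\})$. So $\kappa$ is positive everywhere or nowhere. It is positive somewhere because ties occur. ∎

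## Appendix B. Proof of Theorem 5.3

Put $u_n=\log g_n$, which is continuous, and symmetric in $x$. Stability for sets that avoid both samples gives, by continuity,
$$
|u_n(x,y)-u_n(x',y)|\le\omega(\epsilon)\qquad\text{if }\|x-x'\|\le\epsilon.\tag{B.1}
$$
Moreover, if an interval of length $\epsilon$ contains $y$, $y'$ and some $x_i$, then
$$
|u_n(x,y)-u_n(x,y')|\le3\omega(\epsilon).\tag{B.2}
$$
To see this, let $x^y$ be $x$ with $x_i$ replaced by $y$. By continuity we may assume that $y$ and $y'$ differ from the other components. Stability for $B=\{y,y'\}$ compares $u_n(x^y,y)$ with $u_n(x^{y'},y')$. Two applications of (B.1) then give (B.2).

*Part (a).* Let $N_n(I)$ count the observations in $I$. Almost surely, for all rational intervals $I$, both $K_n(T[n],I)$ and $N_n(I)/n$ converge to $P(I)$. Suppose that $|I|\le\epsilon$ and $P(I)>0$. Eventually $I$ contains an observation. By (5.1) and (B.2), for each $y\in I$, the probability $K_n(T[n],I)$ is within a factor $e^{3\omega(\epsilon)}$ of
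$$
g_n(T[n],y)\,\{\alpha(I)+N_n(I)\}/n .
$$
Therefore
$$
\limsup_n\ \sup_{y\in I}|u_n(T[n],y)|\le3\omega(\epsilon).\tag{B.3}
$$

The conditional probability of a new value in an interval $I'$ is $n^{-1}\int_{I'}g_n\,d\alpha$. By Lévy's extension of the Borel–Cantelli lemma, $D_n(I')$ is asymptotic to the partial sums of these probabilities whenever they diverge. For small $\epsilon$, (B.3) makes them diverge for every rational subinterval $I'$ of $I$. Each such subinterval therefore has positive $P$-measure.

So the support of $P$ is open as well as closed in $J$, and equals $J$. Now (B.3) holds for all small intervals, which gives local uniform convergence. The limit of $D_n(I)/\log n$ follows, and $P$ is purely atomic by Proposition 3.2.

*Part (b).* The proof has four steps.

*Step 1: a uniform bound.* For large $n$ and equally spaced $x$, (B.2) bounds the oscillation of $u_n(x,\cdot)$ on $J$. Since (5.1) has mass one, $g_n(x,\cdot)$ takes the value $n/(n+\alpha(J))$ somewhere. A fixed number of applications of (B.1) now gives a constant $M$ such that $|u_n(x,y)|\le M$ for all $x,y$ and all large $n$.

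*Step 2: concentration.* Let $z^{(n)}\in J^n$ be samples whose largest gap, including the two end gaps, tends to zero. Suppose that $K_n(z^{(n)},\cdot)\to Q$. We claim that the posterior converges to the point mass at $Q$.

After sorting, the augmented samples $(z^{(n)},y)$ and $(z^{(n)},y')$ differ by at most the largest gap. Let $\phi$ be continuous. By (5.1), (B.1) and Step 1, the integral $\int\phi\,dK_{n+1}((z^{(n)},y),\cdot)$ varies with $y$ by $o(1)$. Its mean under $K_n(z^{(n)},dy)$ is $\int\phi\,dK_n(z^{(n)},\cdot)$. So $\phi(T_{n+1})$ and $\phi(T_{n+2})$ have conditional covariance $o(1)$. This covariance is the posterior variance of $\int\phi\,dP$, and the claim follows.

*Step 3: support of the prior.* Fix $Q\in\mathcal P_+$. For $x\in J^n$, let $Q_x$ be the distribution proportional to $Q(dy)/g_n(x,y)$. Map $x$ to the vector of quantiles of $Q_x$ at the levels $i/(n+1)$, $1\le i\le n$. This is a continuous map of $J^n$ into itself. By Brouwer's theorem it has a fixed point $z^{(n)}$.

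Since $Q_x\ge e^{-2M}Q$, the largest gap of $z^{(n)}$ tends to zero. By (B.2) and the Arzelà–Ascoli theorem, $g_n(z^{(n)},\cdot)$ converges uniformly along a subsequence to a positive continuous function $g$. Along this subsequence, the empirical distributions converge to a multiple of $Q/g$. By (5.1), $K_n(z^{(n)},\cdot)$ converges to a multiple of $Q$, and hence to $Q$.

By Step 2, the posterior at some $z^{(n)}$ charges any given open neighbourhood of $Q$. The posterior is weakly continuous in the data, because its moment measures are, and $T[n]$ has full support. So the prior charges that neighbourhood too.

*Step 4: arbitrary data.* Given $\epsilon>0$, Step 3 and part (a) provide a sample path with $u_n(T[n],\cdot)\to0$ uniformly, whose empirical distributions converge to some $P\in\mathcal P_+$ with $d(P,Q)<\epsilon$. The sorted versions of $T[n]$ and $x^{(n)}$ are eventually within $\epsilon$. By (B.1),
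$$
\limsup_n\ \sup_y|u_n(x^{(n)},y)|\le\omega(\epsilon).
$$
Since $\epsilon$ is arbitrary, $g_n(x^{(n)},\cdot)\to1$ uniformly. Then $K_n(x^{(n)},\cdot)\to Q$ by (5.1), and Step 2 completes the proof. ∎
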